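\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}

\title{On Triangle-Free Cut and Monotone NAE-3SAT for bounded degree graphs in minor-closed classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain proved that Triangle-Free Cut and Monotone NAE-3SAT are NP-complete for $5$-colourable graphs of bounded degree, and asked about the search problems for $4$-colourable graphs. We determine the minor-closed classes in which these problems remain hard for bounded degree. If the class contains every shallow vortex grid, then it is NP-hard to distinguish its $4$-colourable graphs from those with no triangle-free cut, even among $5$-colourable graphs of maximum degree at most $66$. In every other minor-closed class, the decision and search problems take polynomial time for each fixed degree bound. For $K_r$-minor-free graphs of maximum degree at most $8$, they are polynomial when $r\le 7$ and NP-hard when $r\ge 8$.
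\end{abstract}

\section{Introduction}

Not-All-Equal 3SAT is NP-complete \cite{Sch}, but unlike 3SAT it becomes easy on planar instances \cite{Moret}. Jain \cite{Jain} proposed a bound on the chromatic number as a substitute for planarity. He showed that Monotone NAE-3SAT and Triangle-Free Cut are NP-complete for $5$-colourable graphs of maximum degree $8$, with at most $7$ occurrences of each variable. For $4$-colourable graphs a solution always exists, and he asked how hard it is to find one when the graph is $3$- or $4$-colourable.

Later work reduced the number of occurrences to four \cite{DD} and proved Triangle-Free Cut hard for $K_4$-free graphs \cite{KP}. For $3$-colourable graphs the search problem is solved by an algorithm of McDiarmid \cite{McD}. For general $4$-colourable graphs it belongs to the theory of promise hypergraph colouring \cite{BG,GS}, and we claim no novelty for that case. None of these results says how close to planar a hard instance can be.

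We answer this for bounded degree. The answer is the class $\cS$ of shallow vortex minors, which arise from planar graphs by allowing crossings on one face. We show that it is NP-hard to distinguish $4$-colourable graphs from graphs with no triangle-free cut, among $5$-colourable graphs in $\cS$ of maximum degree at most $66$ (Theorem~\ref{hard}). So Jain's decision problems and the $4$-colourable search problems are all hard there. If a minor-closed class misses even one graph of $\cS$, all these problems are polynomial for each fixed degree bound (Theorem~\ref{easy}). For classes containing $\cS$ whose excluded minors are $3$-connected, we recover Jain's constants $8$ and $7$ (Theorem~\ref{eight}).

The closest earlier results are about counting. Curticapean and Xia \cite{CX} proved that counting perfect matchings is \#P-hard when crossings are allowed on one face. Thilikos and Wiederrecht \cite{TW} introduced $\cS$ and showed that it is the exact boundary for that problem. Meng and Pan \cite{MP} treat Boolean counting problems on classes excluding a clique minor, with and without degree bounds. Our algorithm follows this line of work and rests on the structure theorem of \cite{TW}.

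Our main contribution is the lower bound. The reduction of \cite{CX} removes interior crossings by cancelling terms of opposite sign, which is of no use for deciding whether a solution exists. We use a flow argument instead. Each variable sends a large positive or negative flow along a row of a grid. Neighbouring rows share sinks that are insensitive to sign, so one unit of surplus can travel across the rows without changing their truth values. Each column admits the surplus only at a true literal of its clause.

\section{Preliminaries}

We write $[P]$ for $1$ if the statement $P$ holds and $0$ otherwise.

\subsection{The problems}

A $2$-colouring of the vertices of a graph is \emph{good} if no triangle is monochromatic. A \emph{triangle-free cut} is a good colouring that uses both colours. The last requirement is automatic when the graph has a triangle.

An instance of \emph{Monotone NAE-3SAT} is a set $\phi$ of clauses, each consisting of three distinct variables. It is \emph{NAE-satisfiable} if some truth assignment is constant on no clause. Deciding this is NP-complete (see \cite{DD}). The graph $G(\phi)$ joins two variables when they share a clause, and restrictions on $\phi$ refer to this graph.

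\begin{definition}
The \textbf{gap problem}: \emph{given a graph that is either $4$-colourable or has no good colouring, decide which is the case.}
\end{definition}

Merging the colours of a proper $4$-colouring in pairs gives a good colouring, so the two cases are exclusive. If the gap problem is NP-hard on a class, then so is deciding whether a triangle-free cut exists. So is finding one in a $4$-colourable member of the class, since we can run a search algorithm for its allotted time and check the output.

\subsection{The tetrahedra gadget}

Jain's gadget with ends $x,y$ is a triangle $u_1u_2u_3$ together with all six edges between it and $\{x,y\}$. In a good colouring two of the $u_i$ agree, so $x$ and $y$ both have the other colour. Any colouring of the ends extends to a proper $5$-colouring of the gadget. If the ends agree, four colours suffice.

We use the following drawing. Place $x,u_1,u_2,y$ in this order on a horizontal line and join consecutive ones. Put $u_3$ below the line and join it to all four. Draw $xu_2$ and $u_1y$ as semicircles above the line. There is one crossing, and it is visible from above.

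\subsection{Shallow vortex minors}

\begin{definition}[\cite{TW}]
The \textbf{shallow vortex grid} $S_k$ is obtained from the Cartesian product of a $4k$-cycle and a $k$-vertex path as follows. Let $u_1,\dots,u_{4k}$ be the first copy of the cycle, and add the edges $u_{4i-3}u_{4i-1}$ and $u_{4i-2}u_{4i}$ for $1\le i\le k$. The class $\cS$ consists of all minors of these graphs.
\end{definition}

It is known that $K_7\in\cS$ and $K_8\notin\cS$ \cite{TW,CX}.

\begin{lem}\label{outer}
Suppose a graph is drawn in the plane so that every crossing involves just two edges and lies on the boundary of the unbounded region. Then it belongs to $\cS$.
\end{lem}

\begin{proof}
Let there be $r$ crossings. Put four subdivision vertices around each, and delete the two short edges that cross. Choose disjoint curves through the unbounded region from the crossing points to a large circle, and pull each quadruple of leaves along its curve. We obtain a plane graph in a disc with $4r$ leaves on the boundary. Each quadruple is consecutive, and its deleted edges join first to third and second to fourth.

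Approximating the drawing by a fine grid shows that this plane graph is a minor of some $t\times t$ grid, with the branch sets of the leaves meeting the top row in order. With $4r$ more rows, we can extend these branch sets disjointly to the first $4r$ vertices of the new top row. This grid lies in $S_{t+4r}$, whose crossing edges restore the deleted ones.
\end{proof}

\section{Hardness of Triangle-Free Cut for shallow vortex minors}

\begin{thm}\label{hard}
The gap problem is NP-hard for $5$-colourable graphs in $\cS$ of maximum degree at most $66$. Hence Triangle-Free Cut is NP-complete for these graphs, and finding a triangle-free cut is NP-hard for the $4$-colourable ones.
\end{thm}

The proof occupies this section. We turn an instance $\phi$ of Monotone NAE-3SAT into a planar system of linear equations, and then replace each equation by a triangulated disc. A $4$-colouring gives three cuts, one for each pairing of the colours. For this reason a satisfiable $\phi$ has to supply three compatible solutions of the system.

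\subsection{From a formula to a network}

A \emph{network} is drawn without crossings in a rectangle. Its nodes are inside, and each edge joins two nodes, or a node and a point of the boundary. Edges that end on the left side are \emph{ports}, and the ports are divided into \emph{blocks} of consecutive ones. Each edge $e$ has a positive integer \emph{size} $c(e)$. Each node $v$ has an equation
\[
\sum_{e\ni v}\varepsilon(v,e)\,z(e)=0,\qquad \varepsilon(v,e)\in\{1,-1\}.
\]
A \emph{solution} is an integer vector $z$ such that
\begin{itemize}
\item all the equations hold, and $z(e)\le c(e)$ for every edge;
\item in each block, either $z(e)=c(e)$ on all ports or $z(e)=-2c(e)$ on all ports.
\end{itemize}

We may also impose a two-sided bound $-l\le z\le u$, with $l,u\ge1$, on an edge that is not a port. To do so, subdivide the edge by a node with equation $z+z'=0$, give the halves sizes $u$ and $l$, and write $-z'$ for $z$ at the far end.

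\begin{lem}\label{network}
From $\phi$ we can construct in polynomial time a network $N$, with polynomially bounded sizes, such that:
\begin{enumerate}
\item[(a)] if $N$ has a solution, then $\phi$ is NAE-satisfiable;
\item[(b)] if $\phi$ is NAE-satisfiable, then $N$ has three solutions with sum zero;
\item[(c)] the regions around each node are distinct, the regions along the left side are distinct, and each region is incident with at most $10$ edges.
\end{enumerate}
\end{lem}

\begin{proof}
Replace each clause $\{x,y,z\}$ of $\phi$ by $x\vee y\vee z$ and $\neg x\vee\neg y\vee\neg z$. This gives ordinary clauses $C_1,\dots,C_m$ on variables $x_1,\dots,x_n$. We write assignments as vectors $\sigma\in\{1,-1\}^n$, with $1$ for true. The satisfying assignments are the NAE-assignments of $\phi$, so they are closed under $\sigma\mapsto-\sigma$.

\medskip\noindent\emph{The system.}
Put $K=6m$ and $M=2m+1$, so that $3M=K+3$. For $1\le i\le n$ and $0\le j\le m$, put
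\[
d_{ij}=K-4j-[i=1]\ \ge 1 .
\]
Take unknowns $s_1,\dots,s_{n+1},y_1,\dots,y_n\in\{1,-2\}$. For $1\le i\le n$ and $1\le j\le m$, impose
\begin{align}
Ms_i+2My_i&=f_{i0}+a_i+b_i, \label{in}\\
s_{i+1}&=a_i-b_i, \label{next}\\
f_{i,j-1}&=f_{ij}+(p_{i-1,j}-q_{i-1,j})+(p_{ij}+q_{ij}). \label{cell}
\end{align}
The terms $q_{0j}$ and $q_{nj}$ are omitted. All unknowns $a,b,p,q$ lie in $[-2,2]$, and
\begin{equation}\label{cap}
|f_{i0}|\le K,\qquad
-d_{ij}-[\neg x_i\in C_j]\ \le\ f_{ij}\ \le\ d_{ij}+[x_i\in C_j]\quad(j\ge1).
\end{equation}
Take a second, primed, copy of this system. Join the copies by one more unknown $r$ with
\begin{equation}\label{join}
s_1+s_1'+r=0,\qquad r\le1 .
\end{equation}

\medskip\noindent\emph{The drawing.}
Place nodes $A_{ij}$ in a grid, with rows $1\le i\le n$ from top to bottom and columns $0\le j\le m$ from left to right. Node $A_{i0}$ carries \eqref{in}, and $A_{ij}$ carries \eqref{cell} for $j\ge1$. The edge $f_{ij}$ leaves $A_{ij}$ to the right. For $1\le i<n$, the edges $p_{ij},q_{ij}$ run in parallel from $A_{ij}$ to $A_{i+1,j}$. The edges $p_{0j}$ and $p_{nj}$ leave the top and bottom rows. Just below $A_{i0}$ place a node $B_i$ carrying \eqref{next}, joined to $A_{i0}$ by parallel edges $a_i,b_i$.

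Node $A_{i0}$ has an upper port of size $M$ and value $Ms_i$, and a lower port of size $2M$ and value $2My_i$. Node $B_i$ has a port of size $1$ and value $s_{i+1}$.

Above this copy place a node for \eqref{join}, with two ports $s_1',s_1$ and an edge $r$, all of size $1$. Above that, draw the primed copy upside down. Lead all loose ends other than ports to the right side. The ports belonging to any one of the unknowns $s_i,y_i,s_i',y_i'$ are consecutive, and they form a block. Finally, make the subdivisions needed for the two-sided bounds.

\medskip\noindent\emph{Proof of (c).}
Every row runs from the left side to the right side. The nodes $B_i$ and the node for \eqref{join} have their own edges to the boundary. So after deleting any node, all other nodes are still connected to the boundary, and hence the regions around each node are distinct. Every port starts a path to the right side, so the regions along the left side are distinct. Before subdivision each region has at most five edges, except those between consecutive rows to the left of column $1$. These have two ports and four other edges. After subdivision each region has at most ten.

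\medskip\noindent\emph{Proof of (a).}
By \eqref{join}, $s_1$ and $s_1'$ are not both $-2$. Say $s_1=1$. If $s_i=1$, the left side of \eqref{in} is $\pm3M$. Since $|a_i+b_i|+|a_i-b_i|\le4$, we get
\[
K+3\ \le\ |f_{i0}|+4-|s_{i+1}| .
\]
This forces $s_{i+1}=1$ and $|f_{i0}|=K$. By induction, $f_{i0}=\sigma_iK$ for all $i$, for some $\sigma\in\{1,-1\}^n$.

Multiply \eqref{cell} by $\sigma_i$ and sum over $i$:
\[
\sum_i\sigma_i(f_{i,j-1}-f_{ij})
=\sigma_1p_{0j}+\sigma_np_{nj}
+\sum_{i=1}^{n-1}\bigl((\sigma_i+\sigma_{i+1})p_{ij}+(\sigma_i-\sigma_{i+1})q_{ij}\bigr).
\]
One of $\sigma_i\pm\sigma_{i+1}$ is zero, so the right side is at most $4+4(n-1)=4n$. Therefore
\[
\sum_i\sigma_if_{ij}\ \ge\ n(K-4j)\ =\ 1+\sum_id_{ij}.
\]
For each $j\ge1$, some $i$ thus has $\sigma_if_{ij}>d_{ij}$. By \eqref{cap}, $C_j$ contains the literal of $x_i$ that $\sigma$ makes true.

\medskip\noindent\emph{Proof of (b).}
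Let $\sigma$ be satisfying. Put $t_0=1$, and for $j\ge1$ let $x_{t_j}$ be the variable of a true literal of $C_j$. Define
\[
s_i=1,\qquad y_i=b_i=\tfrac12(3\sigma_i-1),\qquad a_i=\tfrac12(3\sigma_i+1),\qquad
f_{ij}=\sigma_i(d_{ij}+[i=t_j]).
\]
Then \eqref{in}, \eqref{next} and \eqref{cap} hold. Let $\eta_{ij}=[t_{j-1}\le i]-[t_j\le i]$, so that $\eta_{0j}=\eta_{nj}=0$. Put $p_{0j}=2\sigma_1$ and $p_{nj}=2\sigma_n$, and for $1\le i<n$ put
\[
(p_{ij},q_{ij})=
\begin{cases}
(2\sigma_i,\ \sigma_i\eta_{ij})&\text{if }\sigma_i=\sigma_{i+1},\\
(\sigma_i\eta_{ij},\ 2\sigma_i)&\text{otherwise.}
\end{cases}
\]
The two brackets in \eqref{cell} equal $\sigma_i(2-\eta_{i-1,j})$ and $\sigma_i(2+\eta_{ij})$. Their sum is
\[
\sigma_i\bigl(4+[i=t_{j-1}]-[i=t_j]\bigr)=f_{i,j-1}-f_{ij}.
\]
So we have a solution $z_1$ of one copy of the system.

Construct $z_2$ in the same way from $-\sigma$, with its own choice of true literals, and put $z_3=-z_1-z_2$. The equations hold for $z_3$ by linearity. It has $s_i=-2$, $y_i=b_i=1$, $a_i=-1$ and $|f_{ij}|\le1$. Among the entries $p,q$, those equal to $\pm2$ in $z_1$ are cancelled by $z_2$, and the others have absolute value at most $2$ in $z_3$. Hence $z_3$ is also a solution.

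Use $z_1,z_2,z_3$ in the first copy and $z_3,z_1,z_2$, respectively, in the second. Then \eqref{join} holds with $r=1,-2,1$.
\end{proof}

\subsection{A planar gadget for one equation}

Given a $2$-colouring, let the \emph{weight} $w(e)$ of an edge be $-2$ if it is monochromatic and $1$ otherwise. For proper $4$-colourings we take the colours to be the elements of $\Z_2^2$. The \emph{type} of an edge is the sum of the colours of its ends, which is one of the three nonzero elements.

The next proof uses two classical ideas: the height function of a lozenge tiling \cite{Thurston}, and the description of colourings as foldings onto the triangular lattice \cite{DG}.

\begin{lem}\label{disc}
Let $C$ be a cycle of length $\ell$, with signs $\varepsilon(e)=\pm1$ whose sum is divisible by $3$. In polynomial time we can construct a plane graph $D$ with outer cycle $C$ and all bounded faces triangles, such that:
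\begin{enumerate}
\item[(a)] each vertex of $C$ gains at most $5$ neighbours, and all other vertices have degree at most $13$;
\item[(b)] every $2$-colouring of $D$ with no monochromatic bounded face satisfies $\sum_{e\in C}\varepsilon(e)w(e)=0$;
\item[(c)] a proper $4$-colouring of $C$ extends to $D$ whenever the sum $n_\tau$ of the signs of the edges of type $\tau$ is the same for all three types.
\end{enumerate}
\end{lem}

\begin{proof}
Direct each edge of $C$ clockwise if its sign is $1$, and anticlockwise otherwise. There is a labelling $\lambda\colon V(C)\to\Z_3$ that increases by $1$ along every arc. We choose it to vanish at a vertex $v_0$, and extend it to a proper labelling of $D$ as we go.

To \emph{add a layer} inside a properly labelled cycle, draw a copy of the cycle inside it. Join each vertex $v$ to its copy $v'$ and put $\lambda(v')=\lambda(v)+1$. For each edge $uv$ with $\lambda(v)=\lambda(u)+1$, draw a path $u,x,y,v'$ through the quadrilateral $uvv'u'$. Join the new vertices $x,y$ to both $v$ and $u'$, and put $\lambda(x)=\lambda(v')$ and $\lambda(y)=\lambda(u)$. The labelling stays proper. Each vertex of either cycle has at most five neighbours in the layer outside its own cycle.

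Add $2\ell$ layers inside $C$. Then shorten the remaining hole by one, add another layer, and repeat until the hole is a triangle. To shorten the hole, find three consecutive vertices with different labels and join the outer two. If there are none, two labels alternate, and we join a new vertex with the third label to four consecutive vertices. The result has $O(\ell^2)$ vertices. Inner degrees are at most $2+5+5+1$, which proves (a).

For (b), direct every edge of $D$ so that the label increases by $1$. Each bounded face is a directed triangle of total weight $1+1-2=0$. Add up the clockwise signed sums over all bounded faces. The inner edges cancel, and what remains is the required sum.

For (c), let $\chi$ be the colouring of $C$. We may translate it so that $\chi(v_0)=0$. Let $\Lambda=\Z^3/\Z(1,1,1)$, with unit vectors $\delta_\tau$ indexed by the three types in a fixed order $\tau_1,\tau_2,\tau_3$. The types sum to zero, so there is a homomorphism $\pi\colon\Lambda\to\Z_2^2$ with $\pi(\delta_\tau)=\tau$. Write $\alpha\to\beta$ if $\beta-\alpha$ is one of the $\delta_\tau$. In that case $\pi(\alpha)\ne\pi(\beta)$.

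Put $h(v_0)=0$, and $h(v)=h(u)+\delta_\tau$ for each arc $uv$ of $C$ of type $\tau$. This is consistent because the $n_\tau$ are equal, and $\pi h=\chi$.

Let $\rho\colon\Lambda\to\Lambda$ add $1$ to the first of the smallest coordinates. Clearly $\alpha\to\rho(\alpha)$. Also $\alpha\to\beta$ implies $\rho(\alpha)\to\rho(\beta)$: either $\beta=\rho(\alpha)$, or $\rho$ increases the same coordinate in both. Extend $h$ through the first $2\ell$ layers by $h(v')=\rho(h(v))$, and colour by $\pi h$. This colours all sides of the quadrilaterals properly.

Consider the quadrilateral on an arc $uv$. If $h(v)=h(u')$, then $v$ and $u'$ have one colour. The path $u,x,y,v'$ can then be completed with the other three colours, whatever the colours of its ends. Otherwise $h(v)=h(u)+\delta_\tau$ and $h(u')=h(u)+\delta_{\tau'}$ with $\tau\ne\tau'$. This forces $h(v')=h(u)+\delta_\tau+\delta_{\tau'}$, so the corners have four different colours. Give $x$ the colour of $v'$ and $y$ the colour of $u$.

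For $v\in C$, any two coordinates of $h(v)$ differ by at most $\ell$. So at most $2\ell$ applications of $\rho$ take $h(v)$ to $0$, after which it cycles through $0,\ \delta_{\tau_1},\ \delta_{\tau_1}+\delta_{\tau_2}$. The coordinate sum of $h$ is congruent to $\lambda$ modulo $3$ throughout. Thus on the inner cycle of layer $2\ell$ the colour is an injective function of the label. Colour everything inside that cycle by the same function.
\end{proof}

\subsection{The graph}

Let $N$ be the network of Lemma~\ref{network}. Place a vertex in each region of $N$. For each edge $e$, join the vertices on its two sides by a path $P_e$ with $3c(e)$ edges. Call this subdivided dual the \emph{skeleton}. Its bounded faces correspond to the nodes of $N$, and by Lemma~\ref{network}(c) they are bounded by cycles. Fill the face of each node $v$ using Lemma~\ref{disc}, with the sign $\varepsilon(v,e)$ on all edges of $P_e$. The signs used on the two sides of a path need not be related. Let $F$ be the resulting plane graph.

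By Lemma~\ref{network}(c), the paths of the ports form a single path $R=v_0v_1v_2\cdots$ along the outer face of $F$. Call the pair $v_{i-1},v_{i+1}$ a \emph{link} if the two edges of $R$ between them come from the same block. The graph $G$ is obtained from $F$ by attaching a tetrahedra gadget to every link. It can be constructed in polynomial time.

The planar graph $F$ is $5$-colourable, and the colouring extends to the gadgets. A skeleton vertex has at most $10$ skeleton edges and lies in at most $10$ discs and two gadgets. So the maximum degree of $G$ is at most $10+50+6=66$.

To see that $G\in\cS$, put $v_i$ at the point $(i,0)$ and draw the rest of $F$ below the axis. Draw each link as an edge along an upper semicircle of radius $1$. Two semicircles cross only if their centres are consecutive. All these crossings are visible from above, as is the top of each semicircle. Replace a short piece at each top by our drawing of the tetrahedra gadget. The resulting graph is in $\cS$ by Lemma~\ref{outer}. Contracting the two remaining pieces of each semicircle gives $G$.

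\subsection{NAE-satisfiability gives a $4$-colouring}

Suppose $\phi$ is NAE-satisfiable. Take three solutions of $N$ with sum zero, and index them as $z_\tau$ by the three types. Assign type $\tau$ to $c(e)-z_\tau(e)$ edges of $P_e$. These three numbers are nonnegative and add up to $3c(e)$.

Around the face of a node $v$ we have
\[
n_\tau=\sum_{e\ni v}\varepsilon(v,e)\bigl(c(e)-z_\tau(e)\bigr)=\sum_{e\ni v}\varepsilon(v,e)\,c(e),
\]
which does not depend on $\tau$. In particular, the types around every bounded face of the skeleton add up to zero in $\Z_2^2$. They therefore come from a proper $4$-colouring of the skeleton. Lemma~\ref{disc}(c) extends it to $F$.

On each block, exactly one of the three solutions takes the values $-2c(e)$, so all edges of $R$ from that block have the same type. Hence the ends of every link have the same colour, and the colouring extends to $G$.

\subsection{A triangle-free cut gives NAE-satisfiability}\label{sound}

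In a good colouring of $G$, no bounded face of $F$ is monochromatic and the ends of every link agree. We use only these two facts. Put
\[
z(e)=\tfrac13\sum_{e'\in P_e}w(e')=c(e)-\#\{\text{monochromatic edges of }P_e\}.
\]
Then $z(e)\le c(e)$, and the node equations hold by Lemma~\ref{disc}(b). Because of the links, the edges of $R$ from one block are all monochromatic or all bichromatic. So $z$ is a solution of $N$, and $\phi$ is NAE-satisfiable by Lemma~\ref{network}(a). This proves Theorem~\ref{hard}. \qed

\section{Hardness of Monotone NAE-3SAT, and degree eight}

Every edge of $G$ lies in a triangle. Taking the triangles as clauses gives a monotone formula whose graph is $G$ and whose NAE-assignments are the good colourings. So Theorem~\ref{hard} holds for Monotone NAE-3SAT as well. Jain's splitting of variables now lowers the degree, at the cost of a mild condition on the class.

\begin{thm}\label{eight}
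Let $\cG\supseteq\cS$ be a minor-closed class whose excluded minors are $3$-connected. The gap problem is NP-hard for $5$-colourable graphs in $\cG$ of maximum degree at most $8$. Monotone NAE-3SAT is NP-complete for formulas with such graphs and at most $7$ occurrences of each variable. Finding an NAE-assignment is NP-hard for the $4$-colourable ones.
\end{thm}

\begin{proof}
Start from the drawing of $F$ with the links as semicircles. Shrink the bounded faces of $F$ slightly, so that they become disjoint triangles, and erase $F$. Each old vertex $v$ is now represented by some corners of these triangles. Join them by a path in their order around $v$. For $v\in R$ use the order from left to right. Attach the link going left from $v$, if any, to the first corner, and the link going right to the last. This creates no new crossing, so the graph is in $\cS$ by Lemma~\ref{outer}.

Replace every path edge and every link by a tetrahedra gadget, and call the result $G'$. Each replacement is a $2$-sum with $K_5\in\cS$. A $3$-connected minor of a $2$-sum is a minor of one of the summands. So all $3$-connected minors of $G'$ lie in $\cS$, and hence $G'\in\cG$.

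Each corner lies in one shrunken triangle and at most two gadgets. It therefore has degree at most $8$ and lies in at most $7$ triangles. The other vertices have degree $4$ and lie in $5$ triangles. A proper colouring of the shrunken triangles extends to a $5$-colouring of $G'$.

If $\phi$ is NAE-satisfiable, give each corner the colour of its old vertex in the $4$-colouring constructed above. This extends to a $4$-colouring of $G'$. Conversely, a good colouring of $G'$ is constant on the corners of each old vertex. It gives a colouring of $F$ with the two properties used in Section~\ref{sound}, so $\phi$ is NAE-satisfiable. For the statements about formulas, take the triangles of $G'$ as clauses.
\end{proof}

\section{Polynomial time in the other minor-closed classes}

\begin{thm}\label{easy}
Fix an integer $\Delta$ and a minor-closed class $\cG$ that does not contain $\cS$. If $G(\phi)\in\cG$ has maximum degree at most $\Delta$, then in polynomial time we can find an NAE-assignment of $\phi$ or report that there is none. The same holds for triangle-free cuts of graphs in $\cG$ of maximum degree at most $\Delta$.
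\end{thm}

In a tree decomposition, the intersections of adjacent bags are the \emph{adhesion sets}. The \emph{torso} of a bag is the graph it induces, with its adhesion sets made into cliques. We need two known results.

\begin{enumerate}
\item[(I)] For every $k$ there are $a,g$ such that every graph with no $S_k$ minor has a tree decomposition in which each torso has Euler genus at most $g$ after deleting at most $a$ vertices. It can be found in polynomial time \cite[Theorem 7 and Section 1.5]{TW}.

\item[(II)] On graphs of bounded Euler genus, the maximum weight of a cut can be computed in polynomial time, for polynomially bounded integer weights of either sign. This is the method of \cite{GLV}. The generating function of cuts is a weighted sum over even subgraphs. By \cite{Fisher} it is then a weighted sum over the perfect matchings of a graph on the same surface. By \cite{Tesler} it is a combination of boundedly many Pfaffians, whether or not the surface is orientable.
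\end{enumerate}

By a \emph{constraint} we mean a relation on some Boolean variables that is invariant under complementing all of them.

\begin{lem}\label{surface}
Fix $g$ and $r$. Suppose we are given a graph of Euler genus at most $g$, constraints on some of its cliques of size at most $3$, and prescribed values for at most $r$ vertices. In polynomial time we can find a solution or report that there is none.
\end{lem}

\begin{proof}
By symmetry, only the differences between the prescribed values matter. Express them by constraints on at most $r$ new edges, which raises the Euler genus by at most $2r$. For three Boolean variables,
\begin{align*}
[x\ne y=z]&=\tfrac12\bigl([x\ne y]+[x\ne z]-[y\ne z]\bigr),\\
[x=y=z]&=1-\tfrac12\bigl([x\ne y]+[x\ne z]+[y\ne z]\bigr).
\end{align*}
So twice the number of satisfied constraints is a constant plus the weight of a cut, and (II) decides whether all can be satisfied. To find a solution, fix the edges to be cut or uncut one at a time, keeping the instance satisfiable.
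\end{proof}

\begin{lem}\label{refine}
After increasing $a$, we may assume in (I) that what remains of each torso contains no $K_4$ subgraph.
\end{lem}

\begin{proof}
Let $H$ be what remains of a torso. Embed each component of $H$ in a surface of minimum Euler genus \cite{Mohar}. If some triangle does not separate its surface, delete its vertices and start again. Each step lowers the Euler genus, so at most $3g$ more vertices are deleted.

Now decompose $H$ along clique cutsets \cite{Tarjan}. This gives a tree decomposition whose adhesion sets are cliques and whose bags induce connected graphs with no clique cutset. Suppose such a graph $B$ contains a copy $Q$ of $K_4$. Each triangle $T$ of $Q$ separates the surface and $B-T$ is connected, so one side of $T$ contains no vertex or edge of $B$. At any vertex of $Q$, these empty sides fill all three angles between the edges of $Q$. Hence $B=Q$, and for this bag we count these four vertices as deleted too.

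Add the vertices deleted from the torso to all the new bags, and substitute this decomposition for the old bag. Each old adhesion set is a clique of the torso, so it lies in a new bag, where we reattach its edge of the tree. Outside the deleted vertices, each new torso is a subgraph of $H$ containing no $K_4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{easy}]
It suffices to treat formulas, since the triangles of a graph define a formula whose graph is a subgraph of it. Each variable occurs in at most $b=\binom{\Delta}{2}$ clauses. Some $S_k$ is missing from $\cG$, so $G(\phi)$ has a decomposition as in Lemma~\ref{refine}. Let $A_t$ be the set deleted at node $t$, with $|A_t|\le a$. Every clique of a torso has at most $a+3$ vertices.

Root the tree and assign each clause to one bag containing it. Let $\phi_t$ consist of the clauses assigned to $t$ and its descendants. Let $X_t$ be the set of variables of $\phi_t$ that lie in the parent bag, with $X_t=\emptyset$ at the root. It is a clique in the torsos of $t$ and of its parent. Let $R_t$ be the set of assignments to $X_t$ that extend to NAE-assignments of $\phi_t$. This is a constraint, and we compute it from the leaves upwards.

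An assignment to $X_t$ lies in $R_t$ exactly when it extends to a solution of the following constraints on the bag of $t$: the clauses assigned to $t$, and $R_{t'}$ for each child $t'$. The formulas $\phi_{t'}$ have no clauses in common, so each variable occurs in at most $b$ of these constraints. Thus at most $ab$ of them meet $A_t$. Their variables, together with $X_t$, form a set of size at most $(ab+1)(a+3)$.

Try every assignment to this set, and check the constraints that meet $A_t$ directly. The others lie on cliques of size at most $3$ in the torso minus $A_t$, so Lemma~\ref{surface} applies. This computes $R_t$ in polynomial time. We store a local solution for each member of $R_t$, and assemble an NAE-assignment from the root downwards if one exists.
\end{proof}

\section{Conclusion}

Unless $\mathrm P=\mathrm{NP}$, the class $\cS$ is the unique minimal minor-closed class in which Triangle-Free Cut and Monotone NAE-3SAT are hard for some degree bound. The same class is the boundary for the $4$-colourable search problems. Since $K_7\in\cS$ and $K_8\notin\cS$, Theorems~\ref{eight} and~\ref{easy} show that for $K_r$-minor-free graphs of maximum degree at most $8$, all these problems are polynomial when $r\le7$ and NP-hard when $r\ge8$.

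We have not tried to optimise the constant $66$, and it would be interesting to know the least degree bound for which the problems are hard within $\cS$. Our algorithm uses the degree bound, and we do not classify minor-closed classes without it.

\end{document}
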